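\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Corr}{\mathsf{Corr}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{DEF}[thm]{Definition}
\numberwithin{equation}{section}

\title{The Degree Cost of Breaking Otter's Threshold\\ in Correlated Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsample a sparse two-community stochastic block model twice, keeping each edge with probability $s$, and relabel one of the samples at random. Chen, Ding, Gong and Li showed that above the Kesten--Stigum threshold the correlation can be detected efficiently for some $s<\sqrt\alpha$, where $\alpha\approx0.338$ is Otter's constant. Their statistic is a polynomial of degree $\omega(\log n)$. We ask how much degree is needed to go below $\sqrt\alpha$.

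Let $s<\sqrt\alpha$, with communities of any constant strength. We prove that a polynomial of degree $D\le\log^2n$ separates the model from two independent block models by at most $\exp(O(1+D/\log n))$ standard deviations. Its squared correlation with an entry of the hidden matching is at most $n^{-1+o(1)}\exp(O(D/\log n))$. Thus the degree used by Chen, Ding, Gong and Li is optimal for detection, and matching requires degree $\Omega(\log^2n)$. The second bound holds even where, as we verify, most of the matching can be found in polynomial time. Polynomials of degree $O(\log n)$, or even $(\log n)^{1.99}$, therefore predict the wrong computational threshold for matching in this model.
\end{abstract}

\section{Introduction}

Given two correlated graphs whose vertex names have been scrambled, one may try to detect the correlation or to match the vertices. For sparse Erd\H os--R\'enyi graphs, both tasks are solved by counting trees when the correlation exceeds $\sqrt\alpha$ and, for matching, the average degree is large \cite{MWXY24,MWXY23,GML24,GMS24}. Here $\alpha^{-1}$ is the growth rate of the number of unlabeled trees \cite{Ott48}. Low-degree polynomials fail to detect below $\sqrt\alpha$ \cite{DDL23}. This paper concerns the following model, in which that barrier can be crossed.

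\begin{DEF}[Correlated stochastic block model]
Fix $\lambda>0$, $\epsilon\in[0,1)$ and $s\in(0,1)$. Draw $\sigma\in\{\pm1\}^n$ uniformly, and put each pair $xy$ into a graph $G$ independently with probability $\lambda(1+\epsilon\sigma_x\sigma_y)/n$. Obtain $A$ and $B$ from $G$ by two independent subsamplings, each keeping an edge with probability $s$. Then relabel $B$ by a uniform permutation $\pi_*$. Let $\Pb$ be the resulting law. Let $\Qb$ be the law of two independent graphs with the same marginals.
\end{DEF}

A polynomial $f(A,B)$ \emph{strongly separates} $\Pb$ and $\Qb$ if its standard deviations under both laws are $o(|\E_\Pb f-\E_\Qb f|)$. Chen, Ding, Gong and Li \cite[Theorems 1.3 and 2.10]{CDGL25} proved the following. If $\epsilon^2\lambda s=1+\Delta>1$ and $s>\sqrt\alpha-\delta$, for a certain $\delta=\delta(\epsilon,\Delta)>0$, then a polynomial of degree $O(\aleph\log n)$ strongly separates $\Pb$ and $\Qb$. Here $\aleph$ may diverge arbitrarily slowly. The polynomial counts \emph{decorated trees}: trees on $\aleph$ vertices that carry long paths, which read off community labels. It can be approximated in polynomial time although its degree is superlogarithmic.

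Degree $O(\log n)$ is the customary proxy for polynomial time. We therefore ask whether the extra degree belongs to this construction or to the problem: \emph{what degree is needed to go below Otter's threshold?} For detection, the construction cannot be improved.

\begin{thm}\label{thm:detect}
Let $s^2<\alpha$. There is $C=C(\lambda,\epsilon,s)$ such that, for large $n$, every polynomial $f(A,B)$ of degree at most $D\le\log^2n$ satisfies
\[
|\E_\Pb f-\E_\Qb f|\le e^{C(1+D/\log n)}\sqrt{\Var_\Pb f+\Var_\Qb f}\,.
\]
Consequently, if $\epsilon^2\lambda s>1$ and $\sqrt\alpha-\delta<s<\sqrt\alpha$, then strong separation is possible in degree $D$ if and only if $D/\log n\to\infty$.
\end{thm}

Our main result is that matching costs another factor of $\log n$. Let $\mathsf x=\mathbf 1\{\pi_*(1)=1\}$. Following \cite{SW22}, define
\[
\Corr_{\le D}=\sup_{\deg f\le D}\frac{\E_\Pb[f(A,B)\,\mathsf x]}{\sqrt{\E_\Pb[f^2]\,\E_\Pb[\mathsf x^2]}}\,.
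\]
The least mean squared error of a degree-$D$ estimator of $\mathsf x$ is $(1-\Corr_{\le D}^2)/n$. Constants already achieve $\Corr^2=1/n$.

\begin{thm}\label{thm:match}
Let $s^2<\alpha$. There is $C=C(\lambda,\epsilon,s)$ such that, uniformly in $D$,
\[
\Corr_{\le D}^2\le n^{-1+o(1)}e^{CD/\log n}\,.
\]
In particular, $\Corr^2_{\le D}=n^{-1+o(1)}$ for $D=o(\log^2n)$, and $\Corr_{\le D}\to0$ for $D\le(\log^2n)/(2C)$.
\end{thm}

To show that this bound does not reflect computational hardness, we include an algorithm. A \emph{signed} tree has a label $\pm1$ at each vertex. Let $\alpha_2$ be the radius of convergence of $\sum_Ty^{|E(T)|}$, summed over isomorphism classes of signed rooted trees. There are at least $2^jj^{j-1}/j!$ classes on $j$ vertices, so $\alpha_2\le1/(2e)<0.184$.

\begin{thm}\label{thm:alg}
Let $\epsilon\in(0,1)$, $s^2>\alpha_2$ and $\xi>0$. For every sufficiently large constant $\lambda$, a randomized polynomial-time algorithm outputs a map $\widehat\pi$ that agrees with $\pi_*$ on at least $(1-\xi)n$ vertices with probability $1-o(1)$.
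\end{thm}

\begin{remark}
Take $0.43\le s\le0.58$, $\epsilon\in(0,1)$ and $\lambda$ large, and run the algorithm on randomly relabeled inputs. The estimator $\mathbf 1\{\widehat\pi(1)=1\}$ has correlation at least $1-\xi-o(1)$ with $\mathsf x$. Polynomials of degree $o(\log^2n)$ have correlation at most $n^{-1/2+o(1)}$. Failure at degree $\omega(\log n)$ or $(\log n)^{1+\Omega(1)}$ is commonly read as evidence against polynomial-time estimation \cite[Section 3]{Wei25}, \cite{CMSW25}, and here that reading is wrong. This does not contradict the formal conjecture of \cite{Hop18}, which concerns testing against product measures. Nor does it contradict versions of the heuristic that allow arbitrary polylogarithmic degree.
\end{remark}

\subsection{Other related works}

\textbf{Lower bounds for correlated graphs.} The closest lower bound is that of \cite{CDGL24}. It reaches degree $n^{o(1)}$, but it concerns detection against Erd\H os--R\'enyi graphs and needs $\epsilon^2\lambda s<1$. Li \cite{Li25} derives hardness of matching and of testing against $\Qb$ from a strengthened low-degree conjecture, again without recoverable communities. Feng \cite{Fen25} finds the information-theoretic detection threshold for $\epsilon=0$. Theorems \ref{thm:detect} and \ref{thm:match} hold arbitrarily far above the Kesten--Stigum threshold, and the latter bounds the low-degree correlation directly.

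\textbf{Low-degree methods.} Lemma \ref{lem:labels} uses the cumulant inversion of Schramm and Wein \cite{SW22}. Bounding a functional through an orthogonal expansion in the hidden variables is the method of Sohn and Wein \cite{SW25}; see also the almost orthonormal bases of \cite{CGGV25}. Testing between two planted laws is studied in \cite{RSWY23,SGSW26}. Failures of the low-degree heuristic in other settings appear in \cite{HW21,KM22,BHJK25}.

\textbf{Matching algorithms.} Communities are used for matching at growing average degree in \cite{YSC23,CR24}. That known labels allow one to count signed trees was observed in \cite{CDGL24,CDGL25}. Theorem \ref{thm:alg} combines this idea with the local tests of \cite{GML24} and the Gaussian approximation and amplification scheme of \cite{GMS24}. Label errors are removed by a core argument in the style of \cite{AK97}.

\subsection{Key challenges and innovations}

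The first idea is that a polynomial of degree $D$ can read only $K=O(1+D/\log n)$ labels at once. Its conditional mean given $\sigma$ has negligible Fourier weight above level $K$, and the same holds for its derivatives. A tree on $j$ vertices thus offers about $\binom j{K}$ usable label patterns instead of $2^j$. Summing over trees gives a total signal of $\sum_j(s^2/\alpha)^j\binom jK=e^{O(K)}$. Detection needs this to diverge, and matching needs it to reach $n$.

For matching, the difficulty is that the norm in $\Corr_{\le D}$ is taken under the correlated law. Treating the two graphs as independent costs a constant factor per edge, which would lose Otter's constant. We pay that factor only on a sparse set of \emph{frozen} vertices, which cuts a configuration into bounded pieces. The remaining correlation produces errors indexed by graphs attached to the pieces. We bound each error in two ways: by leaving the attached graph common to $A$ and $B$, and by splitting it into two copies. The first bound is good for graphs with many cycles or automorphisms, and the second is good for typical trees. Their geometric mean is summable whenever $s^2<\alpha$.

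\subsection{Discussions and perspectives}

\underline{A matching upper bound on the degree.} We expect that decorated trees with $\Theta(\log n)$ long paths achieve constant correlation in degree $O(\log^2n)$, in the setting of Theorem \ref{thm:alg}. We do not prove this.

\underline{Small average degree.} Our lower bounds hold for every $\lambda$, while the algorithm needs $\lambda$ large. We do not locate the polynomial-time threshold for fixed $\lambda$.

\subsection{Notation and paper organization}

A graph is identified with its set of pairs, and $V(F)$ is the set of endpoints of $F$. Products over a set are abbreviated as in $p_F=\prod_{e\in F}p_e$ and $\sigma_U=\prod_{x\in U}\sigma_x$. For a function of signs, $\Pi_{>K}$ is the projection onto Fourier levels above $K$. Matrix norms are Frobenius norms.

The symbol $\E$ refers to the \emph{aligned model}, in which $\pi_*$ is the identity, and $\E_\sigma$ averages over $\sigma$ only. We write $\partial_e$ and $\partial'_e$ for the discrete derivatives in $A_e$ and $B_e$. We put $\partial_{F,F'}=\prod_{e\in F}\partial_e\prod_{e\in F'}\partial'_e$.

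Section \ref{sec:tools} contains the common tools. Sections \ref{sec:detect}, \ref{sec:match} and \ref{sec:alg} prove Theorems \ref{thm:detect}, \ref{thm:match} and \ref{thm:alg}. Three auxiliary lemmas are proved in the appendices.

\section{Main tools}\label{sec:tools}

\subsection{On the choice of parameters}

For the lower bounds we fix $\lambda,\epsilon,s$ with $s^2<\alpha$ and take $n$ large. We assume $2\le D\le\log^2n$, since Theorem \ref{thm:match} is trivial for larger $D$. The letter $C$ denotes constants that depend only on $(\lambda,\epsilon,s)$. The letter $\Lambda$ denotes quantities of size $(\log n)^{O(1)}$, where the exponent may depend on every fixed parameter. Both may change from line to line.

Fix $\eta\in(0,1/4)$ with $s^2(1+\eta)^3<\alpha$, and put $\theta=1/(1+\eta)$. Let
\[
K=\lceil C_0(1+D/\log n)\rceil .
\]
Here $C_0=C_0(\lambda,\epsilon,s)$ is so large that $C^Dn^{-K/3}\le1$ in the two places where we use this. Note that
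\begin{equation}\label{eq:binom}
\sum_{i\le K}\binom ji\le\eta^{-K}(1+\eta)^j .
\end{equation}

\subsection{Removing correlation at a set of vertices}

Given $\sigma$, the pairs $(A_e,B_e)$ of the aligned model are independent, with laws $\mu_e$. For $e=xy$ put $p_e=\lambda s(1+\epsilon\sigma_x\sigma_y)/n$ and $\mu_e^0=\mathrm{Ber}(p_e)^{\otimes2}$. The covariance of $A_e$ and $B_e$ is $\kappa_e=p_e(s-p_e)\in[0,sp_e]$, and their correlation is $g_e=(s-p_e)/(1-p_e)\in[0,1]$. Expanding a function $\varphi$ on $\{0,1\}^2$ in centered monomials gives
\begin{align}
\mu_e(\varphi)&=\mu^0_e(\varphi)+\kappa_e\,\mu^0_e(\partial_e\partial'_e\varphi),\label{eq:id1}\\
\frac{\mu_e((A_e-p_e)\varphi)}{p_e(1-p_e)}&=\mu_e^0(\partial_e\varphi)+g_e\,\mu_e^0(\partial'_e\varphi)+g_e(1-2p_e)\,\mu_e^0(\partial_e\partial'_e\varphi).\label{eq:id2}
\end{align}
The second identity also holds with $A$ and $B$ exchanged.

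For $R\subset[n]$, let $\E_R$ refer to the model in which $\mu_e$ is replaced by $\mu_e^0$ on every pair that meets $R$. For fixed $\sigma$, write $g=\sum_Eg_E$ for the Efron--Stein decomposition of $g$ under $\bigotimes_e\mu_e$, and $\|\cdot\|_\sigma$ for the norm. If $\deg g\le D$, then $g_E=0$ for $|E|>D$.

\begin{lemma}\label{lem:cert}
Fix $\sigma$, a vertex set $S$ and a set of pairs $W$. For $e\in W$, let $\nu_e$ be a signed measure on $\{0,1\}^2$ of total mass zero, and put $\chi_e=\sum_z\nu_e(z)^2/\mu_e(z)$. For $e\notin W$, let $\nu_e=\mu_e^0$ if $e$ meets $S$, and $\nu_e=\mu_e$ otherwise. Then every $g$ satisfies
\[
\Big(\int g\,d\bigotimes_e\nu_e\Big)^2\le C^{|S|}\,\chi_W\sum_Y8^{-|Y|}\|g_{W\cup Y}\|_\sigma^2 ,
\]
where $Y$ ranges over sets of pairs that meet $S$ and are not in $W$.
\end{lemma}

\begin{proof}
Put $l_e=d\nu_e/d\mu_e$. The density of $\bigotimes_e\nu_e$ is $\sum_Yl_W\prod_{e\in Y}(l_e-1)$, and the term indexed by $Y$ lies in the Efron--Stein component $W\cup Y$. Every atom of $\mu_e$ has mass $\Omega(1/n)$, and the masses of $\mu_e^0-\mu_e$ are $O(1/n)$. So this term has squared norm at most $\chi_W(C/n)^{|Y|}$. Apply Cauchy--Schwarz with weights $8^{|Y|}$, using $(1+8C/n)^{n|S|}\le e^{8C|S|}$.
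\end{proof}

\subsection{Low-degree polynomials read few labels}

\begin{lemma}\label{lem:labels}
Let $g(A,B)$ have degree at most $D$. For each $F,F'$, let $R=R(F,F')$ be a set of at most $10D$ vertices. Then
\[
\sum_{F,F'}n^{-|F\cup F'|}\,\E_\sigma\Big[\big(\Pi_{>K}\E_R[\partial_{F,F'}g\mid\sigma]\big)^2\Big]\le C^Dn^{-K/3}\,\E[g^2].
\]
\end{lemma}

\begin{proof}
Fix $F,F'$ and put $h=\partial_{F,F'}g$. Under $\E_R$, the pair $e=xy$ has one of two laws $\nu_e^\pm$, according to the sign of $\sigma_x\sigma_y$. Let $\E^*$ denote integration against $\bigotimes_e\frac12(\nu_e^++\nu_e^-)$. Let $\delta_e$ be the operator that integrates the coordinate $e$ against $\frac12(\nu_e^+-\nu_e^-)$. These operators commute, $\delta_e^2=0$, and $\delta_Yh=0$ for $|Y|>D$. Moreover,
\[
\E_R[h\mid\sigma]=\E^*\Big[\prod_{xy}(1+\sigma_x\sigma_y\delta_{xy})h\Big].
\]
Hence $\E_R[h\sigma_U]=\E^*[Z_Uh]$, where $Z_U$ is the sum of $\delta_Y$ over graphs $Y$ whose set of odd-degree vertices is $U$. The operator $Z_\emptyset$ has the inverse $\sum_i(1-Z_\emptyset)^i$, a finite sum. Writing $Z_UZ_\emptyset^{-1}=\sum_Ya_U(Y)\delta_Y$, we obtain
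\begin{equation}\label{eq:cum}
\E_R[h\sigma_U]=\sum_{|Y|\le D}a_U(Y)\,\E_R[\delta_Yh].
\end{equation}

We claim that, for $U\neq\emptyset$,
\begin{equation}\label{eq:cumbound}
\sum_{|Y|\le D}a_U(Y)^2n^{-|Y|}\le n^{-|U|/3}.
\end{equation}
The number $a_U(Y)$ is a signed count of ordered partitions $Y=Y_0\sqcup\dots\sqcup Y_i$. In these, $Y_0$ has odd set $U$, and the other parts are nonempty with all degrees even. Suppose $a_U(Y)\ne0$. Then $Y$ has odd set $U$. Also, every component of $Y$ meets $U$: once we set $\delta_e=0$ outside $Y$, a component that avoids $U$ contributes the same factor to $Z_U$ and $Z_\emptyset$, and this factor cancels. Put
\[
q=|Y|-|V(Y)\setminus U|=\tfrac12\sum_{x\in U}\deg_Yx+\tfrac12\sum_{x\in V(Y)\setminus U}(\deg_Yx-2)\ge|U|/2 .
\]
The degrees different from $2$ sum to at most $4q$. So $Y$ consists of at most $2q$ maximal paths, possibly closed, whose inner vertices have degree two. Each part of a partition is a union of these paths, and thus $|a_U(Y)|\le(D+1)^{2q+1}$. Up to renaming the vertices outside $U$, the graph $Y$ is determined by the ends and lengths of the paths. This leaves $D^{O(q)}$ choices, each with at most $n^{|Y|-q}$ namings. The sum in \eqref{eq:cumbound} is therefore at most $\sum_{q\ge|U|/2}(\Lambda/n)^q$, which proves the claim.

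Each $Y$ has only one odd set. So \eqref{eq:cum}, \eqref{eq:cumbound} and Cauchy--Schwarz give
\[
\sum_{|U|>K}\E_R[h\sigma_U]^2\le n^{-K/3}\sum_Yn^{|Y|}\,\E_R[\delta_Yh]^2 .
\]
Apply Lemma \ref{lem:cert} to $\E_R[\delta_Yh\mid\sigma]$, with $S=R$ and $W=F\cup F'\cup Y$. Here $\chi_e=O(1/n)$ on $Y$, and $\chi_e=O(n)$ on the rest of $W$. By Jensen's inequality,
\[
n^{|Y|-|F\cup F'|}\,\E_R[\delta_Yh]^2\le C^D\sum_{E\supset F\cup F'\cup Y}\E_\sigma\|g_E\|_\sigma^2 .
\]
A set $E$ with $|E|\le D$ contains at most $8^D$ triples $(F,F',Y)$. Summing over triples finishes the proof.
\end{proof}

We will use Lemma \ref{lem:labels} through a trace bound. Suppose that a square matrix is written as $M=M_1+M_2$, with $\operatorname{rank}M_i\le r_i$ and $r_i\ge1$. Since $(\operatorname{tr}M_i)^2\le r_i\|M_i\|^2$ and $\|M_1\|\le\|M\|+\|M_2\|$, we have
\begin{equation}\label{eq:trace}
(\operatorname{tr}M)^2\le6r_1\big(\|M\|^2+r_2\|M_2\|^2\big).
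\end{equation}

\section{Estimation of the mean gap}\label{sec:detect}

This section proves Theorem \ref{thm:detect}. Averaging $f$ over separate relabelings of $A$ and $B$ preserves both means and does not increase either variance. So we assume that $f$ is invariant under such relabelings, and also that $\E_\Qb f=0$. Then $\Pb$ may be replaced by the aligned model.

Let $\sigma,\sigma'$ be the two label vectors under $\Qb$, and put $\Psi_{J,J'}(\sigma,\sigma')=\E_\Qb[\partial_{J,J'}f\mid\sigma,\sigma']$. By \eqref{eq:id1},
\[
\E_\Pb f=\sum_{|J|\le D/2}T_J,\qquad T_J=\E_\sigma\big[\kappa_J(\sigma)\Psi_{J,J}(\sigma,\sigma)\big].
\]
Call a connected graph $H$ \emph{dense} if $|H|-|V(H)|>|H|/\sqrt{\log n}$. Let $T$ be the sum of $T_J$ over graphs $J$ with no dense component.

\begin{proposition}\label{prop:detect}
The following estimates hold:
\begin{itemize}
\item[(1)] $T^2\le e^{CK}\,\E_\Qb[f^2]$;
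\item[(2)] $(T-\E_\Pb f)^2=o(1)\,\E_\Pb[f^2]$.
\end{itemize}
\end{proposition}

The inequality in Theorem \ref{thm:detect} follows, since $\E_\Pb[f^2]=\Var_\Pb f+(\E_\Pb f)^2$. Its last assertion then follows from the result of \cite{CDGL25} quoted in the introduction.

Both items use one count. By \cite{Ott48} and the choice of a spanning tree, there are at most $C\alpha^{-v}v^{2(q+1)}$ isomorphism classes of connected graphs with $v$ vertices and $v+q$ edges.

\begin{proof}[Proof of Item (1)]
Let $\Pi_{>K}$ act on the variable $\sigma$, and define
\[
\mathcal E(J,J')=\E_{\sigma,\sigma'}\Big[p_J(\sigma)p_{J'}(\sigma')\big(\Psi_{J,J'}^2+8^D(\Pi_{>K}\Psi_{J,J'})^2\big)\Big].
\]
This depends only on the isomorphism classes of $J$ and $J'$. We have
\begin{equation}\label{eq:Qbessel}
\sum_{J,J'}\mathcal E(J,J')\le3\,\E_\Qb[f^2].
\end{equation}
Indeed, the terms $\Psi^2$ contribute at most $2\E_\Qb[f^2]$, by Parseval's identity given $\sigma,\sigma'$. For the other terms, use Parseval's identity in $B$, and then apply Lemma \ref{lem:labels} to $f(\cdot,B)$ for each fixed $B$. They contribute at most $C^Dn^{-K/3}\E_\Qb[f^2]$.

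Fix $J$ with $j$ vertices. Then $T_J$ is the trace of the matrix
\[
M(\sigma,\sigma')=2^{-n}\sqrt{\kappa_J(\sigma)\kappa_J(\sigma')}\,\Psi_{J,J}(\sigma,\sigma').
\]
As a function of $\sigma$, the factor $\Psi_{J,J}$ has degree at most $2D$ and is symmetric in the coordinates outside $V(J)$. By \eqref{eq:binom}, its levels up to $K$ give a matrix of rank at most $(K+1)\eta^{-K}(1+\eta)^j$. The higher levels give rank at most $(2D+1)2^j\le8^D$. So \eqref{eq:trace} yields
\[
T_J^2\le e^{CK}s^{2|J|}(1+\eta)^j\,\mathcal E(J,J).
\]
A class with $N$ copies occurs $N$ times in $T$, and its term $\mathcal E(J,J)$ occurs $N^2$ times in \eqref{eq:Qbessel}. By Cauchy--Schwarz over classes,
\[
T^2\le e^{CK}\,\E_\Qb[f^2]\prod_H\Big(1-s^{2|H|}(1+\eta)^{|V(H)|}\Big)^{-1}.
\]
The product is over connected classes $H$ that are not dense and have $2\le v\le D$ vertices. These satisfy $q\le2v/\sqrt{\log n}$. Since $\log v\le2\log\log n$, there are at most $Cv^3((1+\eta)/\alpha)^v$ of them for each $v$. As $|H|\ge v-1$ and $s^2(1+\eta)^2<\alpha$, the product is bounded.
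\end{proof}

\begin{proof}[Proof of Item (2)]
Apply inclusion--exclusion to the dense components of $J$, and use \eqref{eq:id1} to sum over the rest of $J$. This gives
\[
T-\E_\Pb f=\sum_{H\ne\emptyset}\pm\,\E_\sigma\big[\kappa_H\,\E_{V(H)}[\partial_{H,H}f\mid\sigma]\big],
\]
where $H$ ranges over graphs with at most $D/2$ edges whose components are all dense. By Lemma \ref{lem:cert}, the square of the term indexed by $H$ is at most
\[
(C/n)^{|H|}\sum_{Y\cap H=\emptyset}2^{-|H|}8^{-|Y|}\,\E_\sigma\|f_{H\cup Y}\|_\sigma^2 .
\]
For each $E$ we have $\sum_{H\sqcup Y=E}2^{-|H|}8^{-|Y|}\le1$. Hence $(T-\E_\Pb f)^2\le\E_\Pb[f^2]\sum_{H\neq\emptyset}(C/n)^{|H|}$.

A dense connected graph with $v+q$ edges has $q\ge1$ and fewer than $q\sqrt{\log n}$ edges. The sum of $(C/n)^{|H|}$ over these graphs is thus at most $\sum_{q\ge1}(\Lambda C^{\sqrt{\log n}}/n)^q=o(1)$. The sum over all $H\neq\emptyset$ is at most $e^{o(1)}-1$.
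\end{proof}

\section{Estimation of the low-degree correlation}\label{sec:match}

This section proves Theorem \ref{thm:match}. By averaging, we may assume that $f$ is invariant under separate relabelings of $A$ and $B$ that fix the vertex $1$. Normalize so that $\E_\Pb[f^2]=1$. Let $f^{u,v}$ be $f$ evaluated after $u$ in $A$ and $v$ in $B$ have been renamed $1$. In the aligned model,
\begin{equation}\label{eq:norm}
\sum_{u,v}\E[(f^{u,v})^2]=n^2,\qquad\frac{\E_\Pb[f\mathsf x]^2}{\E_\Pb[\mathsf x^2]}=\frac{\E[f^{1,1}]^2}{n}.
\end{equation}

We use three more constants, chosen in the following order. The constant $L=L(\lambda,\epsilon,s)\ge1$ is fixed in Section \ref{sec:item1}. It determines the constant $C_1=C_1(\lambda,\epsilon,s)$ of Lemma \ref{lem:move}. Next, $t\in(0,1/2)$ is any number so small that
\[
y:=C_1^{\,t}\big(s^2(1+\eta)^3\big)^{1-t}<\alpha .
\]
Finally, the integer $m=m(y,L,t)$ comes from Lemma \ref{lem:count}.

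\subsection{Construction of configurations}

\begin{DEF}\label{def:conf}
A \emph{configuration} $X=(u,v,F,F',\tau,S)$ consists of roots $u,v\in[n]$, graphs $F,F'$ with $\deg X:=|F|+|F'|\le D$, labels $\tau\in\{\pm1\}^{V(X)}$, and a set $S\subset V(X)$ of \emph{frozen} vertices. Here
\[
V_A=\{u\}\cup V(F),\quad V_B=\{v\}\cup V(F'),\quad V(X)=V_A\cup V_B,\quad W=F\cup F'.
\]
We require the following:
\begin{itemize}
\item[(i)] $S$ contains $V_A\cap V_B$ and meets every component of $(V(X),W)$;
\item[(ii)] every component left after deleting $S$ is a tree that meets at most $m$ edges of $W$.
\end{itemize}
The components in (ii) are the \emph{pieces} of $X$. With $e(S)$ the number of edges of $W$ that meet $S$, the \emph{weight} of $X$ is
\[
w(X)=(\theta/2)^{|V(X)|}\,L^{-|S|-e(S)}\,p_W(\tau).
\]
\end{DEF}

A piece has at most $m$ vertices. It lies in $V_A\setminus V_B$ or in $V_B\setminus V_A$, and we call it an $A$-piece or a $B$-piece accordingly.

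We also keep a \emph{reservoir} $R_0$ of spare vertices outside $V(X)$. Given $\rho=(\rho_+,\rho_-)$, let $R_0$ have $\rho_+$ vertices labeled $+1$ and $\rho_-$ vertices labeled $-1$. Put $R=V(X)\cup R_0$, and define
\[
c(X,\rho)=\E_R\big[\partial_{F,F'}f^{u,v}\ \big|\ \text{the prescribed labels on }R\big].
\]
Let $r_\pm$ be the total numbers of labels $\pm1$ in $R$. Under $\E_R$, a label-preserving permutation of $R$ may be applied to one graph alone without changing the joint law. Therefore:
\begin{equation}\label{eq:inv}
\begin{gathered}
c(X,\rho)\text{ depends only on }r_+,r_-\text{ and the separate isomorphism classes}\\
\text{of the signed rooted graphs }(F,u)\text{ and }(F',v).
\end{gathered}
\end{equation}
Call $(X,\rho)$ \emph{admissible} if $r_\pm\ge2D+2$ and $r_++r_-\le4D+5+\deg X$. All sums over $(X,\rho)$ are over admissible pairs. For such pairs $|V(X)|\le2D+2$ and $|R|\le10D$.

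Let $c^>(X,\rho)$ be the result of applying $\Pi_{>K}$ to $\tau\mapsto c(X,\rho)$, with all other data fixed. Define
\[
\mathcal E(X,\rho)=c(X,\rho)^2+2^Dc^>(X,\rho)^2,\qquad\mathcal M=\sum_{X,\rho}w(X)\mathcal E(X,\rho).
\]

Finally, we define a proxy $\widetilde c(X,\rho)$ by changing two kinds of factors in the product integral that defines $c(X,\rho)$.
\begin{itemize}
\item A pair outside $W$ that meets neither $S$ nor $R_0$ gets the law $\mu_e$.
\item On an edge inside an $A$-piece, the functional $\mu^0_e(\partial_e\,\cdot)$ is replaced by the left side of \eqref{eq:id2}. Edges inside $B$-pieces are treated symmetrically.
\end{itemize}

\begin{proposition}\label{prop:match}
With $\Xi=\Lambda\eta^{-K}n^{-(1-t)}$ for a suitable $\Lambda$, the following estimates hold:
\begin{itemize}
\item[(1)] $\sum_{X,\rho}w(X)\big(\widetilde c(X,\rho)^2+2^Dc^>(X,\rho)^2\big)\le\Lambda n^2$;
\item[(2)] $\sum_{X,\rho}w(X)\big(\widetilde c(X,\rho)-c(X,\rho)\big)^2\le\Xi\mathcal M$;
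\item[(3)] $\E[f^{1,1}]^2\le\Lambda+C\,\Xi\mathcal M/n$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:match}]
Suppose that $\Xi\le1/4$. The sum $\mathcal M$ is finite, and Items (1) and (2) give $\mathcal M\le\Lambda n^2+\mathcal M/2$. So $\mathcal M\le\Lambda n^2$. By Item (3) and \eqref{eq:norm},
\[
\Corr^2_{\le D}\le\Lambda\eta^{-K}n^{-(1-t)}.
\]
If $\Xi>1/4$, the same bound is trivial. Neither $\eta$ nor $K$ depends on $t$, and $t$ can be arbitrarily small.
\end{proof}

\subsection{Proof of Item (1)}\label{sec:item1}

The next lemma says that the reservoir is harmless. Its proof is in Appendix \ref{app:reservoir}.

\begin{lemma}\label{lem:reservoir}
Let $R_0$ avoid $u,v$, with $|R_0|\le10D$. In $f^{u,v}$, fix the labels on $R_0$ and integrate every pair that meets $R_0$ against $\mu_e^0$. The result $g$ is a function of the labels and pairs on $[n]\setminus R_0$. It satisfies
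\[
\E[g^2]\le2\,\E[(f^{u,v})^2],\qquad(\E g-\E f^{u,v})^2\le\Lambda n^{-1}\E[(f^{u,v})^2].
\]
\end{lemma}

Fix $u,v,\rho$ and a reservoir $R_0$, and let $g$ be as in the lemma. By symmetry, restricting to configurations that avoid $R_0$ loses at most a factor of $2$. For these, $\widetilde c$ is an average over the labels outside $R$ of an integral of $g$. Lemma \ref{lem:cert} applies to that integral, on the vertex set $[n]\setminus R_0$. Edges inside pieces have $\chi_e=1/(p_e(1-p_e))$, and the other edges of $W$ have $\chi_e\le C/p_e$. By Jensen's inequality,
\[
\sum_\tau w(X)\,\widetilde c(X,\rho)^2\le2\,\theta^{|V(X)|}(C/L)^{|S|+e(S)}\sum_Y8^{-|Y|}\,\E_\sigma\|g_{W\cup Y}\|_\sigma^2 .
\]
Take $L=C/\eta$ with this constant $C$, which does not depend on $m$.

Fix $E=W\cup Y$ and put $V_E=\{u,v\}\cup V(E)$. Every pair of $Y$ meets $S$, so $|V(X)|\ge|V_E|-|Y|$. Hence $\theta^{|V(X)|}8^{-|Y|}\le\theta^{|V_E|}4^{-|Y|}$.

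Given $S$, each pair of $E$ that meets $S$ is of one of four kinds: in $F$ only, in $F'$ only, in both, or in $Y$. These choices determine $(F,F',Y)$, because every piece is joined to $S$ by an edge that shows its side. Each such pair carries a factor of at most $1/4$. So the total coefficient of $\E_\sigma\|g_E\|_\sigma^2$ is at most
\[
2\,\theta^{|V_E|}\sum_{S\subset V_E}\eta^{|S|}=2 .
\]
Now sum over $E$, over $u,v$, and over the $O(D^2)$ values of $\rho$. Lemma \ref{lem:reservoir} and \eqref{eq:norm} give $\sum w\,\widetilde c^{\,2}\le\Lambda n^2$.

For the other term, fixing the labels on $R_0$ costs a factor of at most $2^{|R_0|}$. Thus the average of $c^>(X,\rho)^2$ over $\tau$ is at most
\[
2^{10D}\,\E_\sigma\big[(\Pi_{>K}\E_R[\partial_{F,F'}f^{u,v}\mid\sigma])^2\big].
\]
There are at most $C^D$ choices of $(S,\rho)$, and $p_W\le C^Dn^{-|W|}$. By Lemma \ref{lem:labels} and \eqref{eq:norm}, $\sum w\,2^D(c^>)^2\le C^Dn^{-K/3}n^2\le n^2$. \qed

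\subsection{Proof of Item (2)}

Fix an admissible $(X,\rho)$. Expand $\widetilde c(X,\rho)$ using \eqref{eq:id2} on the edges inside pieces. According to the three terms, such an edge is \emph{kept}, \emph{switched} to the other graph, or \emph{doubled} so that it lies in both.

Next use \eqref{eq:id1} on every pair with law $\mu_e$, and consider the graph of pairs on which the second term is chosen. Let $J$ be the union of its components that meet a piece. Sum over the other components. This restores the law $\mu_e$ on all pairs that avoid $R\cup V(J)$.

A \emph{move} $\zeta$ records the choices on the edges, together with $J$ up to renaming of its \emph{new} vertices, those outside $V(X)$. We exclude the move that keeps every edge and has $J=\emptyset$. We also discard moves that raise the number of derivatives above $D$, as they contribute zero. We attach the following data to a move:
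\begin{itemize}
\item $Z\subset V(X)$ is the set of vertices covered by $J$ or by an edge that is not kept;
\item $k\ge1$ is the number of pieces that meet $Z$, and $O$ is their union, so $|O|\le mk$;
\item $j$ is the number of new vertices, and $\ex(J)=|J|-j\ge0$;
\item $\Aut(J)$ is the number of permutations of the new vertices that preserve $J$.
\end{itemize}
A set $S_J$ of new vertices is a \emph{separator} if every component of $J-O-S_J$ is a tree that meets at most $m$ edges of $J$. Let $\cut(J)$ be the minimum, over separators, of $|S_J|$ plus the number of edges of $J$ that meet $O\cup S_J$.

Give the new vertices labels $\omega\in\{\pm1\}^j$. Let $X_\omega$ be obtained from $X$ by carrying out the switches and doublings, adding $J$ to both graphs, and freezing $O$ and all new vertices. Then $(X_\omega,\rho)$ is admissible, because $r_++r_-$ grows by $j$ and the degree grows by at least $j$. The expansion reads $\widetilde c-c=\sum_\zeta T_\zeta$, where
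\begin{equation}\label{eq:T}
|T_\zeta|\le\frac{n^j}{\Aut(J)}\Big|\sum_\omega2^{-j}\kappa_J(\omega)\,c(X_\omega,\rho)\Big| .
\end{equation}

\begin{lemma}\label{lem:move}
To each triple $(X,\rho,\zeta)$ one can assign an integer $0\le d\le mk$ and two sets $\mathcal Y_1,\mathcal Y_2$ of admissible pairs such that
\begin{align}
w(X)T_\zeta^2&\le\Lambda^k\beta_1\sum_{\mathcal Y_1}w\,\mathcal E,&\beta_1&=C_1^{|J|}\,n^{-\ex(J)}/\Aut(J),\label{eq:real}\\
w(X)T_\zeta^2&\le\Lambda^k\beta_2\,n^{-d}\sum_{\mathcal Y_2}w\,\mathcal E,&\beta_2&=\eta^{-K}n^{-k}\big(s^2(1+\eta)^3\big)^{|J|}L^{2\cut(J)}.\label{eq:split}
\end{align}
For given $k$ and $d$, an admissible pair lies in $\mathcal Y_1$ for at most $\Lambda^k$ triples, and in $\mathcal Y_2$ for at most $\Lambda^kn^d$ triples.
\end{lemma}

\begin{proof}
\textbf{Leaving $J$ common.} Let $\mathcal Y_1$ consist of the pairs $(X_\omega,\rho)$, over all $\omega$ and all placements of the new vertices outside $V(X)$. There are at least $n^j/2$ placements, and each pair arises $\Aut(J)$ times. By Definition \ref{def:conf},
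\[
w(X_\omega)\ge w(X)\,(\theta/2)^jL^{-2mk-2|J|}\,p_J(\omega).
\]
Apply Cauchy--Schwarz in \eqref{eq:T}, using $\kappa_J\le p_J\le(2\lambda/n)^{|J|}$. This gives
\[
T_\zeta^2\le\frac{(2\lambda)^{|J|}n^{-\ex(J)}}{\Aut(J)}\cdot\frac{n^j}{\Aut(J)}\sum_\omega2^{-j}p_J(\omega)\,c(X_\omega,\rho)^2 .
\]
So \eqref{eq:real} holds with $C_1=2\lambda L^2/\theta$.

\textbf{Splitting $J$.} Starting from $X_\omega$, give a fresh twin $\bar x$ to every vertex $x$ that is new or lies in $Z$. If $x$ is new or lies in an $A$-piece, replace $x$ by $\bar x$ in the second graph. If $x$ lies in a $B$-piece, replace it by $\bar x$ in the first graph. A vertex of $Z$ is \emph{dropped} if it is now isolated and is not a root. Let $d$ be the number of dropped vertices, and $b$ the number of doubled edges.

Twins of vertices of $Z$ inherit their labels. Twins of new vertices get labels $\omega'$ with $\sum_i\omega'_i=\sum_i\omega_i$. The new frozen set consists of $S$, the remaining vertices of $O$, the twins of $Z$, and both copies of an optimal separator. Only vertices of $S$ now lie in both graphs, and each component of either copy of $J$ contains a frozen vertex. So the result is a configuration $X_{\omega,\omega'}$, and
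\begin{equation}\label{eq:wsplit}
w(X_{\omega,\omega'})\ge w(X)\,\Lambda^{-k}n^{-b}(\theta/2)^{2j}L^{-2\cut(J)}\,p_J(\omega)p_J(\omega').
\end{equation}

Choose $\rho'$ so that $(X_{\omega,\omega'},\rho')$ has the same totals $r_\pm$ as $(X_\omega,\rho)$. This is possible because $r_\pm\ge2D+2$. The resulting pair is admissible, and $\rho'$ depends on $\omega,\omega'$ only through $\sum_i\omega_i$. Let $\mathcal Y_2$ consist of these pairs, over all $\omega,\omega'$ and all placements of the $2j+|Z|$ fresh vertices outside $V(X)$.

By \eqref{eq:inv}, $c(X_\omega,\rho)=c(X_{\omega,\omega},\rho')$. The sum in \eqref{eq:T} is therefore a sum of $j+1$ traces, one for each value of $\sum_i\omega_i$, of the matrices
\[
M(\omega,\omega')=2^{-j}\sqrt{\kappa_J(\omega)\kappa_J(\omega')}\;c(X_{\omega,\omega'},\rho').
\]
The function $c-c^>$ has degree at most $K$ in $\omega$. By \eqref{eq:binom}, it gives a matrix of rank at most $\eta^{-K}(1+\eta)^j$. The part from $c^>$ has rank at most $2^D$. So \eqref{eq:trace} yields
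\[
T_\zeta^2\le\frac{\Lambda\,n^{2j}\eta^{-K}(1+\eta)^js^{2|J|}}{\Aut(J)^2}\sum_{\omega,\omega'}4^{-j}p_J(\omega)p_J(\omega')\,\mathcal E(X_{\omega,\omega'},\rho').
\]
There are at least $n^{2j+|Z|}/2$ placements. Each member of $\mathcal Y_2$ arises at most $\Lambda^k\Aut(J)^2$ times, since the positions of the twins of $Z$ determine both copies of $J$ as edge sets. Together with \eqref{eq:wsplit}, this proves \eqref{eq:split} with $n^{b-|Z|}$ in place of $n^{-k-d}$.

We now check that $|Z|-d-b\ge k$. Consider a piece that meets $Z$. Every edge of $W$ at a dropped vertex is switched. If all vertices of $Z$ in this piece were dropped, they would thus form a union of components of $(V(X),W)$ that avoids $S$. This contradicts Definition \ref{def:conf}(i), so some of them remain. The doubled edges of the piece form a forest on the remaining ones. Hence each of the $k$ pieces contributes at least one to $|Z|-d-b$.

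\textbf{Multiplicities.} Suppose that a member of $\mathcal Y_1$ or $\mathcal Y_2$ is given. Specify $\rho$, the set $O$, the twins of $Z$ if there are any, and the at most $mk$ edges of $W$ that meet $O$. For each of these edges, specify its side and whether it was kept, switched or doubled. Each dropped vertex has at most $n$ possible names, and every other listed vertex has at most $2D+2$. This gives $\Lambda^k$ choices for $\mathcal Y_1$ and $\Lambda^kn^d$ choices for $\mathcal Y_2$.

Now delete the images of the listed edges. The components that meet $O$ or the twins of $Z$ form exactly $J$, or its two copies. So $X$ and $\zeta$ are determined.
\end{proof}

The sum over $J$ is controlled by the following lemma, proved in Appendix \ref{app:count}.

\begin{lemma}\label{lem:count}
Let $y<\alpha$, $L\ge1$ and $t>0$. There are constants $m$ and $C_2$ such that, for large $n$ and $1\le|O|\le2D+2$,
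\[
\sum_Jy^{|J|}L^{2\cut(J)}\Aut(J)^{-t}n^{-t\ex(J)}\le C_2^{|O|}.
\]
The sum is over graphs with at most $D$ edges whose components all meet $O$, up to renaming the vertices outside $O$.
\end{lemma}

Put $\gamma_\zeta=\Lambda_1^k\min(\beta_1,\beta_2)$, where $\Lambda_1$ is a sufficiently large power of $\log n$. For each move, use whichever of \eqref{eq:real} and \eqref{eq:split} has the smaller $\beta_i$. The multiplicity bounds then give
\begin{equation}\label{eq:schur1}
\sum_{X,\rho,\zeta}\frac{w(X)T_\zeta^2}{\gamma_\zeta}\le\mathcal M\sum_{k\ge1}2(mk+1)(\Lambda/\Lambda_1)^k\le\mathcal M .
\end{equation}
For fixed $X$, there are at most $\Lambda^k$ ways to choose $k$ pieces and the choices on their edges. Since $\min(\beta_1,\beta_2)\le\beta_1^t\beta_2^{1-t}$, Lemma \ref{lem:count} gives
\begin{equation}\label{eq:schur2}
\sum_\zeta\gamma_\zeta\le\eta^{-K}\sum_{k\ge1}\big(\Lambda n^{-(1-t)}\big)^k\le\Xi .
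\end{equation}
Item (2) follows from \eqref{eq:schur1}, \eqref{eq:schur2} and Cauchy--Schwarz. \qed

\subsection{Proof of Item (3)}

Take $\rho=(2D+2,2D+2)$, and let $g$ be given by Lemma \ref{lem:reservoir} with $v=u$. By \eqref{eq:norm}, $\E[(f^{u,u})^2]\le n$. Hence $(\E g-\E f^{u,u})^2\le\Lambda$.

Expand $\E[g\mid\sigma_u]$ by \eqref{eq:id1} as before, with $J$ the component at $u$. This gives $\sum_\zeta T_\zeta$, where $T_\zeta$ satisfies \eqref{eq:T} and $J=\emptyset$ is now included. The starting object has both roots at $u$, no edges and no frozen vertex, and we give it weight $\theta/2$.

Both constructions of Lemma \ref{lem:move} apply with $O=Z=\{u\}$, $k=1$ and $b=d=0$. In the splitting we treat $\{u\}$ as an $A$-piece, and $\bar u$ becomes the second root. The constructions freeze $u$, and also $\bar u$ when it exists. So they produce admissible pairs, and \eqref{eq:schur1} and \eqref{eq:schur2} hold with the same proofs. Summing over $u$ and $\sigma_u$ gives
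\[
n\theta\,(\E g)^2\le\sum_{u,\sigma_u}\frac\theta2\Big(\sum_\zeta T_\zeta\Big)^2\le\Xi\mathcal M ,
\]
which proves Item (3). \qed

\section{Matching in polynomial time}\label{sec:alg}

This section proves Theorem \ref{thm:alg}. We assume $\xi<1/2$. Constants here depend on $\epsilon$ and $s$ but not on $\lambda$. Fix $\beta>0$ such that $s_1=(1-\beta)s$ satisfies $s_1^2>\alpha_2$. Put $d=\lambda s_1$ and $d_{ab}=d(1+\epsilon ab)/2$ for $a,b\in\{\pm1\}$.

In the \emph{signed branching tree}, a vertex of sign $a$ has independent $\mathrm{Poi}(d_{ab})$ numbers of children of sign $b$. A \emph{correlated pair} of such trees has a common root. A common vertex of sign $a$ has $\mathrm{Poi}(s_1d_{ab})$ common children of sign $b$. It also has $\mathrm{Poi}((1-s_1)d_{ab})$ private children of sign $b$ in each tree, and these start independent branching trees.

\begin{lemma}\label{lem:tree}
For large $d$, there are $\ell=O(\log\log d)$ and a finite set $\Gamma$ of pairs of signed rooted trees with the following properties, for any root signs. Two independent branching trees, cut at depth $\ell$, lie in $\Gamma$ with probability at most $d^{-3}$. A correlated pair, cut at depth $\ell$, lies in $\Gamma$ with probability $1-O(1/d)$.
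\end{lemma}

The proof is in Appendix \ref{app:tree}. We also use a result of Abbe and Sandon \cite[Corollary 2]{AS15}. For fixed $\epsilon,s$ and large $\lambda$, their polynomial-time algorithm labels the vertices of $A$ with $O(e^{-c\lambda})n$ errors, up to a global flip, with probability $1-o(1)$. Our algorithm is as follows.

\begin{enumerate}
\item Estimate the labels of $A$ and of $B$ by the algorithm of \cite{AS15}.
\item Put each edge of $A$ into $A_2$ with probability $\beta$, and into $A_1$ otherwise. Split $B$ likewise.
\item Do the following for each of the four global flips of the two estimates. Call $(x,y)$ \emph{compatible} if the signed $\ell$-neighborhoods of $x$ in $A_1$ and of $y$ in $B_1$ form a pair in $\Gamma$. Find the largest set $\mathcal C$ of compatible pairs in which every $(x,y)$ has ten \emph{supporters}. These are pairs $(x_i,y_i)\in\mathcal C$, where the $x_i$ are distinct $A_2$-neighbors of $x$ and the $y_i$ are distinct $B_2$-neighbors of $y$.
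\item Set $\widehat\pi(x)=y$ if $y$ is the only partner of $x$ in the union of the four sets. Otherwise choose $\widehat\pi(x)$ arbitrarily.
\end{enumerate}
Step 3 takes polynomial time: repeatedly delete pairs that fail a bipartite matching test.

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Identify the two vertex sets through $\pi_*$. All statements below hold with probability $1-o(1)$ when $\lambda$ is large. Put $h=\lceil\log_2\log n\rceil$ and $r=h+\ell$.

\textbf{Step 1: bad vertices.} First-moment bounds show that no two vertices have three common neighbors in $G$. They also show that
\begin{equation}\label{eq:sparse}
\text{every set }U\text{ with }1\le|U|\le3\lambda^{-3}n\text{ spans fewer than }2|U|\text{ edges of }G,
\end{equation}
since the expected number of violating sets of size $i$ is at most $(C\lambda^2i/n)^i$.

Declare a vertex \emph{bad} if its $G$-ball of radius $2r+2$ contains a cycle, or if it is within $G$-distance $\ell$ of a label error in either graph. There are $o(n)$ vertices of the first kind. The squared sizes of all $\ell$-balls sum to at most $\lambda^{O(\ell)}n$. By Cauchy--Schwarz, there are at most $e^{-c\lambda/2}\lambda^{O(\ell)}n$ vertices of the second kind. So at most $\lambda^{-3}n$ vertices are bad.

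Now repeatedly declare bad any vertex with at least three bad neighbors in $G$. Each addition brings three edges, so by \eqref{eq:sparse} the bad set at most triples. The other vertices are \emph{good}, and each has at most two bad neighbors.

\textbf{Step 2: no $\mathcal C$ contains a pair of distinct good vertices.} Call such a pair in $\mathcal C$ \emph{false}. At most four of its supporters contain a bad vertex, and at most two have the form $(z,z)$. So at least four are false.

Take a false pair $(x,y)$ at the largest $G$-distance. This distance exceeds $2r$. Otherwise, since the ball around $x$ is a tree, some false supporter would be two steps farther apart. Following supporters without backtracking, we get two binary trees of depth $h$, one in $A_2$ from $x$ and one in $B_2$ from $y$. They form $N=2^{h+1}-1\ge\log n$ false pairs $(x_i,y_i)$.

The $G$-balls of radius $r$ around $x$ and $y$ are disjoint trees, and $A_1\cap A_2=B_1\cap B_2=\emptyset$. Hence the $\ell$-balls of the $x_i$ in $A_1$ and of the $y_i$ in $B_1$ are pairwise disjoint. They carry the true labels, up to the global flips.

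We bound the expected number of such structures. Condition on the $2N$ vertices, their labels and the $2N-2$ tree edges. Explore the balls in turn, each among unused vertices only, and stop if a ball outgrows the trees in $\Gamma$. Only $O(\log n)$ vertices are ever used. So, given the past, each pair of balls is within $o(1)$ in total variation of two independent branching trees. The branching rule is invariant under a global flip. By Lemma \ref{lem:tree}, the expected number is at most
\[
n^{2N}(2\lambda/n)^{2N-2}(2d^{-3})^N\le n^2(8\lambda^2d^{-3})^N=o(1).
\]

\textbf{Step 3: no $\mathcal C$ contains $(x,y)$ with $x$ good and $y$ bad.} Let $U$ be the set of bad vertices $y$ that occur in such pairs. At most two supporters of such a pair have $x_i$ bad, and at most two have $x_i=y_i$. By Step 2, the others have $y_i\in U$. So $U$ spans minimum degree at least six, and \eqref{eq:sparse} forces $U=\emptyset$.

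\textbf{Step 4: most true pairs survive.} Take the correct flips. Let $V_0$ be the set of good $x$ for which $(x,x)$ is compatible. By local convergence and Lemma \ref{lem:tree}, $|V_0|\ge(1-\xi/3)n$.

Given $\sigma$, each pair lies in $A_2\cap B_2$ independently with probability $\Omega(\lambda/n)$. Apply Chernoff's bound and a union bound over $3^n$ choices. It follows that any disjoint sets $U,U'$ with $|U|=\lceil\xi n/3\rceil$ and $|U'|\ge n/2$ are joined by at least $10|U|$ edges of $A_2\cap B_2$. So if we repeatedly delete from $V_0$ a vertex with fewer than ten remaining neighbors in $A_2\cap B_2$, we delete fewer than $\xi n/3$ vertices.

The pairs $(x,x)$ over the remaining vertices support one another, so they lie in $\mathcal C$. By Steps 2 and 3, these vertices have no other partner. Hence $\widehat\pi$ is correct on all of them.
\end{proof}

\appendix

\section{Counting graphs with small separators}\label{app:count}

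\begin{proof}[Proof of Lemma \ref{lem:count}]
We first show that, for a suitable $m$,
\begin{equation}\label{eq:treesum}
\sum_Ty^{|T|}L^{2\cut(T)}\Aut(T)^{-t}<\infty ,
\end{equation}
where $T$ ranges over classes of rooted trees, $|T|$ is the number of edges, and $O$ is the root. Fix $y_1\in(y,\alpha)$. Decreasing $t$ only increases this sum, so we may assume $(3^ty_1)^{1/(1-t)}<\alpha$.

Put $Q=L^{4/t}$, and choose $q\ge2$ with $e+\sum_{i\ge q}Q^i/i!\le3$. Let $h(T)$ be the total number of children of vertices that have at least $q$ children. Let $G_l$ be the sum of $3^{-|V(T)|}Q^{h(T)}/\Aut(T)$ over trees of depth at most $l$. Then $G_0=1/3$ and
\[
G_{l+1}=\frac13\Big(\sum_{i<q}\frac{G_l^i}{i!}+\sum_{i\ge q}\frac{(QG_l)^i}{i!}\Big),
\]
so $G_l\le1$ for all $l$.

For an integer $a$, repeatedly select a lowest vertex whose remaining subtree has at least $a$ vertices, and remove that subtree. At most $|V(T)|/a$ vertices are selected, and deleting them from $T$ leaves components with fewer than $a$ vertices. Add the root and all vertices with at least $q$ children to the selected set. With $m=aq$ this gives a separator, and
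\[
\cut(T)\le2h(T)+(q+1)\big(1+|V(T)|/a\big).
\]
Take $a$ so large that $yL^{2(q+1)/a}\le y_1$. By H\"older's inequality, the sum in \eqref{eq:treesum} is at most a constant times
\[
\Big(\sum_T(3^ty_1)^{|T|/(1-t)}\Big)^{1-t}\Big(\sum_T\frac{3^{-|T|}Q^{h(T)}}{\Aut(T)}\Big)^t .
\]
The first factor is finite by \cite{Ott48}, and the second is at most $3^t$. This proves \eqref{eq:treesum}.

For general $J$, choose a spanning forest $J_0$ in which each tree contains exactly one vertex of $O$. The other $x=\ex(J)$ edges can be placed in at most $\Lambda^x$ ways. The automorphisms of $J_0$ act on these placements, so $\Aut(J)\ge\Lambda^{-x}\Aut(J_0)$. Adding the ends of the extra edges to a separator shows that $\cut(J)\le\cut(J_0)+(2m+3)x$. The extra edges therefore contribute a factor of at most $\sum_x(\Lambda n^{-t})^x\le2$. The sum over $J_0$ is at most the $|O|$-th power of the sum in \eqref{eq:treesum}.
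\end{proof}

\section{Supplementary proofs}

\subsection{Proof of Lemma \ref{lem:reservoir}}\label{app:reservoir}

We remove the vertices of $R_0$ one at a time. Let $V$ be the current vertex set and $h$ the current function. We maintain two properties: $h$ is invariant under permutations of $V$ that fix $u,v$, and it is a sum of functions that each depend on the labels and pairs of at most $2D$ vertices.

Let $P_z$ be conditional expectation given the labels and pairs on $V\setminus\{z\}$. These are commuting orthogonal projections. In their joint eigendecomposition, each nonzero component of $h$ is annihilated by at most $2D$ of them. Hence $\sum_z\|h-P_zh\|_2^2\le2D\|h\|_2^2$. By symmetry, $\|h-P_zh\|_2^2\le(4D/n)\|h\|_2^2$ for $z\ne u,v$.

Removing $z$, with prescribed label $a$, replaces $h$ by $P_z[lh]$, where
\[
l=2\cdot\mathbf 1\{\sigma_z=a\}\prod_{z\in e\subset V}\frac{d\mu^0_e}{d\mu_e}.
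\]
Both properties are preserved. Since $P_zl=1$ and $P_z[l^2]\le C$,
\[
\|P_z[lh]-P_zh\|_2=\|P_z[l(h-P_zh)]\|_2\le C\sqrt{D/n}\,\|h\|_2 .
\]
So one removal multiplies the norm by at most $1+C\sqrt{D/n}$ and moves the mean by at most $C\sqrt{D/n}\,\|h\|_2$. There are at most $10D$ removals. \qed

\subsection{Proof of Lemma \ref{lem:tree}}\label{app:tree}

All our tests reject pairs with different root signs.

\textbf{A test of bounded depth.} For each signed rooted tree $T$, we define a function $\varphi_T$ of a sample tree with the same root sign $a$. If $T$ is a single vertex, put $\varphi_T=1$. For a signed rooted tree $U$ with root sign $b$, sum $\varphi_U$ over the subtrees at the children of sign $b$ of the sample root. Center this sum and divide it by $\sqrt{d_{ab}}$, and call the result $Z_U$. If the root of $T$ has $n_U$ child subtrees of class $U$, put $\varphi_T=\prod_UH_{n_U}(Z_U)$, where the $H_i$ are the orthonormal Hermite polynomials.

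Let primes refer to the second tree of a correlated pair. We claim that, as $d\to\infty$, all joint moments of these functions converge, and
\[
\E[\varphi_T\varphi_{U}]\to\mathbf 1\{T=U\},\qquad\E[\varphi_T\varphi'_{U}]\to s_1^{|E(T)|}\mathbf 1\{T=U\}.
\]
Assume this up to some depth. The corresponding $Z_U,Z'_U$ are normalized compound Poisson sums, so their joint cumulants of order at least three are $O(d^{-1/2})$. Their covariances are $\E[\varphi_T\varphi_U]$ and $s_1\E[\varphi_T\varphi'_U]$ when the root signs agree, and zero otherwise. Thus the pairs $(Z_U,Z'_U)$ converge in moments to independent standard Gaussian pairs with correlations $r_U=s_1^{|E(U)|+1}$. The Hermite orthogonality relations give the claim at the next depth.

Since $s_1^2>\alpha_2$, there are finite families of trees with $\Sigma=\sum_Ur_U^2$ arbitrarily large. By Chebyshev's inequality, the test $\sum_Ur_UZ_UZ'_U\ge\Sigma/2$ has both errors at most $8/\Sigma+o_d(1)$. So for any $\delta_0>0$, some test of bounded depth has both errors at most $\delta_0$ for all large $d$.

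\textbf{Amplification.} Suppose that $\Gamma$ accepts independent trees with probability at most $\delta$, and correlated pairs with probability at least $1/2$. Take two trees with root sign $a$. Let $N_b,N'_b$ be the Poisson processes of their child subtrees with root sign $b$, and let $\nu_b$ be the common intensity, of mass $d_{ab}$. Put
\[
Y_b=\iint\mathbf 1_\Gamma\;d(N_b-\nu_b)\,d(N'_b-\nu_b).
\]
The new test accepts if $Y_b\ge s_1d_{ab}/4$ for both signs $b$.

For independent trees, $Y_+$ and $Y_-$ are independent and $\E[Y_b^2]\le\delta d_{ab}^2$. So the new test accepts with probability at most $(16\delta/s_1^2)^2$.

For a correlated pair, $Y_b$ is the sum of two terms. The diagonal term counts common children whose two subtrees lie in $\Gamma$. It is Poisson with mean at least $s_1d_{ab}/2$. The other term is a compensated double Poisson integral, with second moment at most $2\delta d_{ab}^2$. So the new test rejects with probability at most $C(\delta+1/d)$.

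If $\delta_0$ is small and $d$ is large, the step can therefore be repeated, and it replaces $\delta$ by at most $\delta^{3/2}$. After $O(\log\log d)$ steps we have $\delta\le d^{-3}$. One more step makes the rejection probability $O(1/d)$. Finally, discard all but finitely many accepted pairs, losing probability at most $1/d$. \qed

\end{document}
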